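# Lower Bounds for Node Selection by Non-Smooth DASF under Data-Independent Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-smooth distributed adaptive signal fusion (NS-DASF) algorithm lets a sensor network compute a spatial filter while an $\ell_1$ penalty switches nodes off. We show that its convergence guarantee cannot be strengthened to an iteration bound polynomial in the number $K$ of nodes, for any update order chosen independently of the data. We consider fully-connected networks of single-sensor nodes, with one filter output and the zero filter as starting point. For sparse Wiener filtering, the round-robin order can need $\Omega(2^{K/3})$ rounds, and every data-independent order, deterministic or random, can need $2^{\Omega(K^{1/4})}$ iterations. For general smooth strongly convex losses, uniformly random updates and every data-independent sequence of permutations can need $2^{\Omega(K)}$ iterations, which is optimal up to the constant in the exponent. During all these iterations the cost stays above 99% of its initial value, although the optimal cost is below 1% of it. The Wiener examples are necessarily ill-conditioned. They extend to random initialization when each node has two sensors.

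## I. Introduction

Wireless sensor nodes spend much of their energy on transmission. The distributed adaptive signal fusion (DASF) framework [2], [3] reduces this expense by letting each node send only the output of its own part of a spatial filter. The nodes take turns to re-optimize the filter from these compressed signals. Hovine and Bertrand [1] extended the framework to non-smooth costs. With an $\ell_1$ penalty, their NS-DASF algorithm also selects nodes, since a node whose filter is zero has nothing to send.

The guarantee in [1] is asymptotic, and is stated for any order in which every node updates infinitely often. The sparse Wiener experiment in [1] suggests much more, as the correct nodes are found within two rounds. A later analysis [4] bounds a local optimality measure, but does not bound the time needed to select the nodes. One may therefore hope for a polynomial bound, at least when the compression is lossless for every active node and the order is well chosen.

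In that setting NS-DASF is an active-set method, and many such methods have hard instances. The simplex method is exponential under Cunningham's round-robin rule [5]. Wolfe's minimum-norm-point method can be exponential [6] and can reproduce simplex runs [7], and the Lasso path can have exponentially many segments [8]. An exponential example for one cyclic order is thus to be expected.

Random orders are harder to defeat. For the Random-Edge rule on problems of size $n$, the published bounds known to us are $2^{\Omega(n^{1/4})}$ for linear programs [9] and $2^{\Omega(\sqrt{n\log n})}$ for abstract cubes [10]. Bounds covering many rules at once are known for ranking-based rules [11], for convex *maximization* [12], and, with the value $\exp(\Omega(\log^2 n))$, for abstract cubes [13]. None of these works treats NS-DASF. Moreover, an argument that every path is long cannot apply here, because a short path from the zero filter always exists (Proposition 1).

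This paper makes two contributions, both for fully-connected networks of single-sensor nodes started from zero. First, we construct a sparse Wiener problem on which NS-DASF runs a binary counter. It gives an exponential bound for the round-robin order, and a stretched-exponential bound for *every* data-independent order. The idea of making the higher bits of a counter slower comes from [9]. Our mechanism is different: a bit can be set only when enough nodes are active to cancel a group of interferers.

Second, for general smooth strongly convex losses, we prove a bound of $2^{\Omega(K)}$ for uniformly random updates, for random reshuffling, and for every other data-independent sequence of permutations. To our knowledge, no fully exponential bound was known for random insertion in an active-set method for strongly convex minimization.

Section II defines the setting and gives upper bounds. Section III builds the hard problems, and Section IV proves the lower bounds. Section V discusses their limits.

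## II. Problem Statement

### A. NS-DASF with Single-Sensor Nodes

Consider a fully-connected network with nodes $\mathcal K=\{1,\dots,K\}$. Node $k$ observes a scalar signal $y_k$ and holds one coefficient $x_k$ of a single-output filter. The cost is

$$L(x)=f(x)+\lambda\|x\|_1,\qquad \lambda>0,\tag{1}$$

where the loss $f\ge0$ is smooth and strongly convex. We call (1) a *sparse Wiener problem* when

$$f(x)=\mathbb E\,|x^Ty-d|^2,\qquad \mathbb E[yy^T]\succ0,\tag{2}$$

for a target signal $d$. This is the problem simulated in [1, Sec. V]. A general $f$ fits the form $\varphi(X^TB)$ of [1] with $B=I$. As in the analysis of [1], statistics and local solutions are exact.

For $U\subseteq\mathcal K$, let $x(U)$ be the unique minimizer of $L$ among the filters supported in $U$, and let $x^\star=x(\mathcal K)$. A filter $x$ supported in $U$ equals $x(U)$ if and only if

$$-\partial_kf(x)\in\lambda\,\partial|x_k|\qquad\text{for all }k\in U.\tag{3}$$

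At iteration $i$, the updating node $q^i$ chooses its own coefficient freely and multiplies every other coefficient by a scalar of its choice [1, Sec. III-A]. Writing $S^i=\operatorname{supp}x^i$ for the *active set*, NS-DASF is therefore

$$x^{i+1}=x\big(S^i\cup\{q^i\}\big).\tag{4}$$

We start from $x^0=0$, which is the optimal Wiener filter while the target is absent. Random initialization is treated in Section IV-D.

Note that for (2) with $\lambda=0$ and almost every $\mathbb E[yd]$, no coefficient returns to zero. One pass over the nodes then solves the problem, whatever its conditioning. The delays below are thus caused by switching nodes off.

### B. Update Orders and Stalling

An order $(q^i)_{i\ge0}$ is *oblivious* if it is a deterministic or random sequence whose law does not depend on the problem. It is *round-based* if it is a concatenation of permutations of $\mathcal K$, called rounds. The round-robin order of [1] and random reshuffling are round-based. The *uniform* order draws each $q^i$ independently and uniformly. A *window* is the set of nodes that update during some interval of consecutive iterations.

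Fix $\theta\in(0,1/2)$, for instance $\theta=0.01$. We say that NS-DASF *stalls for $T$ iterations* if $L(0)>0$ and

$$L(x^\star)\le\theta L(0),\qquad f(x^i)\ge(1-\theta)L(0)\quad(1\le i\le T).\tag{5}$$

For (2), $L(0)$ is the power of the target, so a stalled filter explains almost none of it.

### C. Upper Bounds

**Proposition 1 (Upper bounds).** *Consider (4) with $x^0=0$ and $K\ge2$.*

1. *Every round-based order reaches $x^\star$ within $2^K$ rounds. The uniform order needs at most $K2^K$ iterations on average.*
2. *Some order, depending on the problem, reaches $x^\star$ in $|\operatorname{supp}x^\star|$ iterations.*
3. *For (2), let $\mu$ be the smallest eigenvalue of $\mathbb E[yy^T]$ after scaling each sensor to unit power. Every round-based order reaches $x^\star$ within $O(K^3\mu^{-1}\log(K/\mu))$ rounds.*

*Proof.* See Appendix A. ∎

A superpolynomial bound from $x^0=0$ must therefore restrict how the order depends on the problem. For Wiener problems with round-based orders, it must also use ill-conditioned data.

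## III. The Hard Problems

### A. A Sparse Wiener Filter That Counts

Fix integers $n,m\ge1$ and thresholds $h_1,\dots,h_n\in\{1,\dots,m\}$. We use $3n+1$ disjoint classes of $m$ nodes each:

- the *bit classes* $Z_j^+$ and $Z_j^-$ for $0\le j<n$, and $Z_n^+$;
- the *key classes* $Y_1,\dots,Y_n$.

The classes with index $j$ form *level* $j$. Level 0 will act as a clock, and levels $1,\dots,n$ as the counter. Any remaining nodes are idle.

Let $z_j^s=\sum_{k\in Z_j^s}x_k$ and $\beta_j=\sum_sz_j^s$, and put $\beta_{n+1}=1$. Let $u_j\in\mathbb R^m$ collect the coefficients of $Y_j$. Choose $\alpha>0$ with $\alpha^2+2\alpha<\theta$. For a small $\eta>0$, set

$$w_j=\eta^{\,n-j},\qquad \varepsilon=\eta^{\,n+1},\qquad a_j=2\ \ (j<n),\qquad a_n=\alpha,$$

$$r_j^s=z_j^s-s(2\beta_{j+1}-1)-a_j,\qquad p_j=\beta_j+\varepsilon(1+\alpha)\beta_0 .$$

Let $e_1$ denote the first unit vector. Choose $G_j\in\mathbb R^{h_j\times m}$ such that:

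- **(G1)** any $h_j$ columns are linearly independent;
- **(G2)** the least-squares fit of $e_1$ by any set of fewer than $h_j$ columns has no zero coefficient, and its squared residual exceeds $1/(1+\alpha)$.

Such a matrix exists. Start from a zero first row above a Vandermonde matrix with $h_j-1$ rows and distinct nodes. The squared residuals in (G2) equal 1, and they exceed $1/(1+\alpha)$ in a neighborhood of this matrix. The other requirements ask finitely many polynomials in the entries not to vanish. None of these is identically zero: for the coefficients of a fit, take independent columns that sum to $e_1$. Almost every matrix in the neighborhood therefore qualifies.

For a small $\delta>0$, define

$$\begin{aligned}\Phi(x)={}&\sum_{j,s}w_j\Big(\tfrac12(r_j^s)^2+a_j\sum_{k\in Z_j^s}|x_k|\Big)+\sum_{j=1}^n\frac{w_j}{2\varepsilon}\,\|p_je_1-G_ju_j\|^2\\&+\frac\delta2\|x\|^2+\delta\sum_{k\text{ key or idle}}|x_k|.\end{aligned}\tag{6}$$

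The second sum describes strong interferers. It keeps $\beta_j$ small unless $h_j$ nodes of $Y_j$ are available to cancel them.

The cost (6) is a sparse Wiener problem. Indeed, $2\Phi(x)=\|Ax-t\|^2+\sum_k\omega_k|x_k|$, where all $\omega_k>0$ and $A$ has linearly independent columns $A_k$. For a standard Gaussian vector $\zeta$, put $d=t^T\zeta$ and $y_k=(\lambda/\omega_k)A_k^T\zeta$. Then $L(\tilde x)=2\Phi(x)$ for $\tilde x_k=\omega_kx_k/\lambda$, and this scaling preserves supports.

We now describe the support of $x(U)$ for any $U\subseteq\mathcal K$. Call key $j$ *complete* if $|U\cap Y_j|\ge h_j$, and regard key 0 as always complete. Put $b_{n+1}=1$, and for $j=n,\dots,0$ make the following definitions:

- $s_j=2b_{j+1}-1$;
- level $j$ is *present* if $U$ meets $Z_j^{s_j}$;
- $b_j=1$ if level $j$ is present and key $j$ is complete, and $b_j=0$ otherwise.

**Lemma 1 (Selection rules).** *There are $\eta,\delta>0$ such that, for every $U$, the set $S=\operatorname{supp}x(U)$ contains no idle node and obeys the following rules.*

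- **(R1)** *$S$ contains no node of any $Z_j^{-s_j}$.*
- **(R2)** *$S$ meets $Z_j^{s_j}$ if and only if level $j$ is present and either $b_j=1$ or $b_0=0$.*
- **(R3)** *If $b_0=0$ and level $j\ge1$ is not present, then $S\cap Y_j=\emptyset$. In all other cases, $S\cap Y_j=U\cap Y_j$ if key $j$ is incomplete, and $|S\cap Y_j|\ge h_j$ if it is complete.*

*Every $k\in U$ that these statements exclude from $S$ satisfies $|\partial_kf(x(U))|<\lambda$. Moreover, $L(x^\star)<\theta L(0)$, and $f(x(U))>(1-\theta)L(0)$ whenever $b_n=0$.*

*Proof.* See Appendix B. ∎

Write $N=\sum_{j=1}^nb_j2^{j-1}$ for the value of the counter. A level $j\ge1$ is *set* if $b_j=1$, and *unset* otherwise. An active set is *$N$-clean* if its bits encode $N$ and it contains no node of level 0, of an unset level, or of a class $Z_j^{-s_j}$. The empty set is 0-clean.

**Lemma 2 (One increment).** *Start from an $N$-clean active set with $N<2^n-1$, and let $\ell$ be the lowest unset level. Let phase 1 last up to and including the first update by a node of $Z_0^{s_0}$. Suppose that fewer than $h_j$ distinct nodes of $Y_j$ update in phase 1, for every unset level $j$. Let phase 2 then last until, for some unset level $j$ whose key is complete, a node of $Z_j^{s_j}$ updates. Then:*

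1. *The counter equals $N$ before that last update.*
2. *During phase 2 and before that update, an incomplete key retains all its active and updating nodes, and a complete key stays complete.*
3. *If phase 2 ends with $j=\ell$, the next active set is $(N+1)$-clean.*

*Proof.* As long as the counter is unchanged, the set levels remain present and complete by (R2) and (R3). The classes $Z_j^{-s_j}$ remain inactive by (R1). No key of an unset level is complete in phase 1, so the counter does not change in that phase.

The last update of phase 1 gives $b_0=1$. By (R2), it removes all bit nodes of unset levels. Such nodes are then rejected as long as their key is incomplete, while level 0 remains present. Together with (R3), this proves the first two claims.

Suppose that phase 2 ends with $j=\ell$. The bits above $\ell$ are unchanged, and $b_\ell$ becomes 1. Hence $s_{\ell-1}$ changes sign. The class with the new sign has no available node, so $b_{\ell-1}$ changes from 1 to 0. This in turn changes $s_{\ell-2}$, and so on down to $b_0=0$. Now neither level 0 nor any unset level is present, and (R1)–(R3) remove all their nodes. The set levels remain present and complete. ∎

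### B. Smooth Losses with Prescribed Active Sets

For a general loss, a hard problem can be specified by its active sets alone. Condition (7) below is the skew set-pair condition of [14]. The proof uses a maximum of affine functions, as in Afriat's construction [15].

**Lemma 3 (Realization).** *Let $(S_t,V_t)_{t=1}^P$ be pairs of subsets of $\mathcal K$ with $S_1=\emptyset$, all $V_t\ne\emptyset$, and*

$$S_t\cap V_t=\emptyset,\qquad S_s\cap V_t\ne\emptyset\quad(s>t).\tag{7}$$

*There is a $C^\infty$ strongly convex loss $f\ge0$ with $L(x^\star)<\theta L(0)$ and the following property. If $S_t\subseteq U$ and $U\cap V_t=\emptyset$, then $\operatorname{supp}x(U)=S_t$ and $f(x(U))>(1-\theta)L(0)$.*

*Proof.* Append the pair $(S_{P+1},V_{P+1})=(\mathcal K,\emptyset)$, which preserves (7). Choose $1=\phi_1>\dots>\phi_P>1-\theta/2$ and $\phi_{P+1}=\theta/2$. Let $\chi_t$ be the indicator vector of $S_t$, and put

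$$f_t(x)=\phi_t-2\sum_{k\in V_t}x_k+\lambda\Big(\|x-\chi_t\|^2-\sum_{k\in S_t}(x_k-1)\Big).$$

Rescaling $x$ changes $\lambda$ arbitrarily, so we may take $\lambda$ small. We have $f_s(\chi_s)=\phi_s$. At $\lambda=0$, we also have $f_t(\chi_s)\le\phi_t-2<\phi_s$ for $t<s$, and $f_t(\chi_s)\le\phi_t<\phi_s$ for $t>s$. Thus, for small $\lambda>0$, the function $\max_tf_t$ coincides with $f_s$ near $\chi_s$. It is strongly convex and is at least $f_{P+1}\ge\theta/2-\lambda K/4>0$.

Let $f$ be its convolution with a smooth symmetric probability density of small support. Then $f$ is smooth, positive and strongly convex. Near $\chi_s$, it differs from $f_s$ by an arbitrarily small constant. Hence $\partial_kf(\chi_t)=-\lambda$ on $S_t$, and $\partial_kf(\chi_t)=0$ outside $S_t\cup V_t$. By (3), $x(U)=\chi_t$ for the stated sets $U$, and $x^\star=\chi_{P+1}$. Both $f(\chi_t)$ and $L(\chi_t)$ are arbitrarily close to $\phi_t$, which gives the inequalities. ∎

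## IV. Lower Bounds

We first treat the round-robin order by placing the classes explicitly. For the other orders, we assign the roles to the nodes by a uniformly random permutation, which we call a *random labeling*.

We use the following bounds for sampling without replacement [16]. If $W\subseteq\mathcal K$ is fixed, $X$ is a uniformly random subset of given size, and $\bar m=|X||W|/K$, then

$$\Pr\big(\big||X\cap W|-\bar m\big|>t\big)\le2e^{-2t^2/|X|},\tag{8}$$

$$\Pr\big(|X\cap W|\ge2t\big)\le e^{-t/3}\qquad(t\ge\bar m).\tag{9}$$

### A. The Round-Robin Order

**Proposition 2 (Round-robin).** *Let $n=\lfloor(K-1)/3\rfloor\ge1$. Under the round-robin order, NS-DASF stalls for $2^{n-1}-1$ rounds on some sparse Wiener problem.*

*Proof.* Take $m=h_1=\dots=h_n=1$. Number the nodes so that a round visits level 0, then all keys, then the bit nodes of levels $1,\dots,n$ in increasing order of level, and finally the idle nodes.

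Phase 1 of Lemma 2 ends at level 0, before any key node updates. All keys then become complete, and the lowest unset level ends phase 2. The rest of the round contains no node of level 0 and no key node, so it belongs to the next phase 1. Each round therefore adds exactly one to the counter. The bit $b_n$ is zero during the first $2^{n-1}-1$ rounds, and Lemma 1 gives (5). ∎

### B. Arbitrary Oblivious Orders

An arbitrary order may repeat some nodes and neglect others for a long time. Under a random labeling, however, every window meets all classes about equally. Keys with lower thresholds are then completed first.

**Proposition 3 (Arbitrary orders).** *Let $n=\lfloor(K/400)^{1/4}\rfloor\ge1$. There is a sparse Wiener problem such that, for every deterministic oblivious order, NS-DASF stalls for $2^{n-1}$ iterations with probability at least $1-2^{-n}$ over a random labeling.*

*Proof.* Set

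$$T=2^{n-1},\qquad\Delta=30n^2,\qquad h_j=3j(\Delta+1),\qquad m=h_n\le93n^3 .$$

The construction uses $(3n+1)m\le372n^4\le K$ nodes. The first $T$ iterations define at most $T^2$ windows. Apply (8) with $t=\Delta/2$ to each window and each class. Except with probability

$$2(3n+1)T^2e^{-\Delta^2/(2m)}\le\tfrac12(3n+1)4^ne^{-4.8n}\le2^{-n},$$

every such window $W$ and all classes $C,C'$ satisfy

$$|W\cap C|\le|W\cap C'|+\Delta.\tag{10}$$

Assume (10), and consider an $N$-clean active set with lowest unset level $\ell$. Split the following iterations into three consecutive intervals, truncated at iteration $T$ if necessary:

1. up to the first update in $Z_0^{s_0}$;
2. from there until $h_\ell$ distinct nodes of $Y_\ell$ have updated within this second interval;
3. from there up to the first update in $Z_\ell^{s_\ell}$.

By (10), the three windows contain at most $\Delta+1$, $h_\ell+\Delta$ and $\Delta+1$ nodes of any class, respectively. The first interval is phase 1. Since $\Delta+1<h_1$, Lemma 2 applies.

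If phase 2 outlasts the second interval, then key $\ell$ is complete at the end of that interval. Phase 2 therefore ends no later than the third interval does. An unset level $j>\ell$ starts with no active key node, and over the three intervals it gains at most

$$h_\ell+3\Delta+2<h_{\ell+1}\le h_j$$

of them. So only level $\ell$ can end phase 2, and the next active set is $(N+1)$-clean.

By induction, every change of the counter within the first $T$ iterations adds one. Each increment takes at least two iterations. The counter thus stays below $2^{n-1}$, so $b_n=0$, and Lemma 1 gives (5). ∎

### C. An Exponential Bound for Balanced Orders

The exponent $1/4$ arises because each bit has its own large key. We now replace the bits by the words of an error-correcting code, all stored on the same nodes.

For an integer $\nu\ge1$, call an order *$\nu$-balanced up to $T$* if any $\nu K$ consecutive iterations among the first $T$ omit at most $K/(100\nu)$ nodes.

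**Proposition 4 (Balanced orders).** *For each $\nu$ there is $c>0$ such that, for all large $K$, some $C^\infty$ strongly convex loss has the following property. For every $T\le2^{cK}$ and every deterministic oblivious order that is $\nu$-balanced up to $T$, NS-DASF stalls for $T$ iterations with probability at least $1-2^{-cK}$ over a random labeling.*

*Proof.* **Step 1: the code.** Put

$$J=5\nu,\qquad D=\lfloor K/(12J)\rfloor,\qquad T_0=\lfloor e^{D/400}\rfloor,$$

and let $T\le T_0$. By Hoeffding's inequality, two independent uniform words of length $D$ over 12 symbols agree in more than $D/6$ positions with probability at most $e^{-D/72}$. For large $K$, a union bound gives $T_0+1$ words, any two of which agree in at most $D/6$ positions.

Form $J$ disjoint blocks of $12D$ nodes, and index the nodes of each block by pairs (position, symbol). For $1\le\sigma\le T_0+1$, let $C_\sigma$ consist of the $JD$ nodes that spell word $\sigma$ in every block. Put $C_0=C_{-1}=\emptyset$.

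For $0\le\tau\le T_0$, list the blocks forwards if $\tau$ is even and backwards if $\tau$ is odd. Let $B_{\tau,j}$ be the $j$-th block of this list with $C_{\tau-1}\cup C_\tau\cup C_{\tau+1}$ removed. Then $|B_{\tau,j}|\ge9D$, and

$$|C_\sigma\cap B_{\tau,j}|\ge D/2\qquad(\sigma\ge\tau+2).\tag{11}$$

Finally, put

$$O_{\tau,j}=C_\tau\cup C_{\tau+1}\cup B_{\tau,1}\cup\dots\cup B_{\tau,j}.$$

**Step 2: the loss.** Call a triple $(\tau,j,S)$ with $S\subseteq O_{\tau,j}$ a *state* if, with $V=O_{\tau,j}\setminus S$:

- **(S1)** $|C_\tau\setminus S|\le D/10$;
- **(S2)** $|C_\sigma\cap V|>D/10$ for all $\sigma>\tau$;
- **(S3)** $S$ contains at least half of each of $B_{\tau,1},\dots,B_{\tau,j-1}$, and less than half of $B_{\tau,j}$.

Sort the states lexicographically by $(\tau,j,|S|)$, breaking ties arbitrarily. The triple $(0,1,\emptyset)$ is a state by (11), and it comes first. Every $V$ is nonempty by (S3).

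To verify (7), let $(\tau',j',S')$ come after $(\tau,j,S)$.

- If $\tau'>\tau$, then $S'$ misses at most $D/10$ nodes of $C_{\tau'}$, while $V$ contains more than $D/10$ of them.
- If $\tau'=\tau$ and $j'>j$, then $S'$ has more nodes in $B_{\tau,j}$ than $S$ has.
- Otherwise, $S'$ is a subset of $O_{\tau,j}$ that differs from $S$ and is at least as large.

In each case $S'$ meets $V$. Let $f$ be the loss given by Lemma 3. It suffices to show that the algorithm moves from state to state for $T$ iterations.

**Step 3: the labeling.** We require two properties of every window $W$ within the first $T$ iterations.

- **(W1)** We have $\big||W\cap X|/|X|-|W|/K\big|\le1/8$ for each $X=B_{\tau,j}$, and for each $X=C_\sigma\cap B_{\tau,j}$ with $\sigma\ge\tau+2$.
- **(W2)** If $W$ omits at most $K/(100\nu)=K/(20J)$ nodes, then $|C_\sigma\setminus W|\le D/10$ for all $\sigma$.

By (8) and (11), each instance of (W1) fails with probability at most $2e^{-D/64}$. By (9), applied to the complement of $W$ with $t=D/20$, each instance of (W2) fails with probability at most $e^{-D/60}$. There are $O(JT_0^4)$ instances. The total failure probability is $O(Je^{D/100-D/64})$, which is exponentially small in $K$. Assume from now on that both properties hold.

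**Step 4: the run.** We prove by induction that the active set is that of a state $(\tau,j,S)$ with the following properties:

- $j<J$;
- $S$ contains every node of $C_{\tau+1}$ that has updated since $\tau$ took its current value;
- $S\cap B_{\tau,j}$ consists exactly of the nodes of $B_{\tau,j}$ that have updated since $(\tau,j)$ took its current value.

This holds initially. Let $q$ be the next updating node, and let $U=S\cup\{q\}$. If $q\notin V$, the state is unchanged by Lemma 3, and the three properties persist. If $q\in V$, then $U\subseteq O_{\tau,j}$, and there are two cases.

*Case 1: $|C_{\tau+1}\setminus U|>D/10$.* Let $j'=j+1$ if $U$ contains at least half of $B_{\tau,j}$, and $j'=j$ otherwise.

Fewer than $\nu K$ iterations have been spent at this value of $\tau$. Otherwise, balance and (W2) would contradict the assumption of this case. By (W1), half filling each of the first $j'-1$ blocks took at least $3K/8$ iterations, and these intervals are disjoint. Hence $j'<8\nu/3+1<J$.

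The triple $(\tau,j',U)$ satisfies (S1) and (S3), and it satisfies (S2) for $\sigma=\tau+1$. Let $W$ be the window since $(\tau,j')$ was reached, which may be empty. Then $U\cap B_{\tau,j'}=W\cap B_{\tau,j'}$ is less than half of $B_{\tau,j'}$. Two applications of (W1) show that $W$ contains less than three quarters of $C_\sigma\cap B_{\tau,j'}$, for each $\sigma\ge\tau+2$. By (11), more than $D/8$ nodes of this set lie outside $U$, which proves (S2).

Thus $(\tau,j',U)$ is a state with the three properties. By Lemma 3, the next active set is $U$.

*Case 2: $|C_{\tau+1}\setminus U|\le D/10$.* Put $S'=U\cap(C_{\tau+1}\cup C_{\tau+2})$.

The first block in the list for $\tau+1$ is the last block in the list for $\tau$. Since $j<J$, the set $U$ meets this block only inside $C_\tau\cup C_{\tau+1}$. Consequently, $U$ is disjoint from $B_{\tau+1,1}$, and it misses at least $D/2$ nodes of $C_{\tau+2}$. Together with (11), this shows that $(\tau+1,1,S')$ is a state with the three properties.

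Moreover, $U\cap O_{\tau+1,1}=S'$. So $U$ contains $S'$ and avoids $O_{\tau+1,1}\setminus S'$. By Lemma 3, the next active set is $S'$.

The index $\tau$ increases by at most one per iteration, so it never exceeds $T_0$. Lemma 3 now gives (5), and any sufficiently small $c$ satisfies the claim. ∎

### D. Extension to Random Initialization

With one sensor per node, a starting filter without zeros makes the first local problem equal to the global one. This shortcut disappears as soon as the nodes compress their signals.

**Proposition 5 (Two sensors per node).** *Fix $\pi\in(0,1)$ and a probability density on $\mathbb R^{2K}$ for the initial filter. Propositions 2 and 3 remain valid for sparse Wiener problems with two sensors per node and this initialization, with an additional failure probability of at most $\pi$.*

*Proof.* See Appendix C. ∎

### E. Main Result

**Theorem 1 (Worst-case duration of node selection).** *Fix $\theta\in(0,1/2)$ and $\lambda>0$. Consider NS-DASF with one output in a fully-connected network of $K$ single-sensor nodes, started from the zero filter.*

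1. *For $K\ge7$ and the round-robin order, it stalls for at least $2^{K/3-2}-1$ rounds on some sparse Wiener problem.*
2. *For $K\ge400$ and every oblivious order, there is a sparse Wiener problem on which it stalls for $2^{n-1}$ iterations with probability at least $1-2^{-n}$, where $n=\lfloor(K/400)^{1/4}\rfloor$.*
3. *There is an absolute constant $c>0$ such that the following holds for all large $K$. For the uniform order, and for every oblivious round-based order, there is a $C^\infty$ strongly convex loss on which it stalls for $\lfloor2^{cK}\rfloor$ iterations with probability at least $1-2^{-cK}$.*

*The probabilities refer to the order only, the problem being fixed in advance. Parts 1 and 3 are optimal up to the constant in the exponent.*

*Proof.* Part 1 is Proposition 2, since $\lfloor(K-1)/3\rfloor-1\ge K/3-2$.

For part 2, apply Proposition 3 to each realization of the order, and average. Some fixed labeling then has failure probability at most $2^{-n}$.

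For part 3, take $\nu=8$. A round-based order is always 8-balanced. Under the uniform order, $8K$ given iterations omit at least $s=\lceil K/800\rceil$ nodes with probability at most

$$\binom Ks\Big(1-\frac sK\Big)^{8K}\le(800e^{-7})^s\le0.73^{K/800}.$$

For small $c$, a union bound shows that this order is 8-balanced up to $2^{cK}$, except with exponentially small probability. Apply Proposition 4, average as in part 2, and decrease $c$ if necessary.

Optimality follows from Proposition 1. ∎

## V. Discussion

No data-independent update order gives NS-DASF an iteration bound polynomial in the network size alone. This holds already for strongly convex Wiener filtering with exact statistics and lossless compression at the active nodes. For general smooth strongly convex losses in our setting, the worst case of the cyclic, reshuffled and uniform orders is $2^{\Theta(K)}$. A polynomial guarantee must therefore use properties of the data, as in Proposition 1, or change the algorithm.

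The examples describe the worst case and do not conflict with the fast behavior observed in [1]. The loss of Proposition 4 is assembled from exponentially many pieces and is not quadratic. For Wiener problems under random orders, a gap remains between $2^{\Omega(K^{1/4})}$ and $2^{O(K)}$. Finally, our constructions rely on one update switching off many nodes, so they make no claim about the simplex method.

## Appendix

### A. Proof of Proposition 1

*Part 1.* Each iterate equals $x(S^i)$, and every change of iterate strictly lowers the cost. There are thus fewer than $2^K$ changes. At an iterate other than $x^\star$, some node violates (3), and its update changes the iterate. A change therefore occurs in every round, or with probability at least $1/K$ per iteration under the uniform order.

*Part 2.* Call $S$ *full* if $\operatorname{supp}x(S)=S$. For a nonempty full set $S$, choose $k\in S$ minimizing $L(x(S\setminus k))$, and let $x'=x(S\setminus k)$. Suppose that $x'_l=0$ for some $l\in S\setminus k$. The choice of $k$ then gives $x'=x(S\setminus l)$. Hence $x'$ satisfies (3) on all of $S$, so $x'=x(S)$, which contradicts fullness.

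Thus $S\setminus k$ is full. Descend in this way from $\operatorname{supp}x^\star$ to $\emptyset$, and update the removed nodes in reverse order.

*Part 3.* Scale the sensors so that $R=\mathbb E[yy^T]$ has unit diagonal. The penalty becomes a weighted $\ell_1$ norm. Write $\|v\|_R^2=v^TRv$ and $E(x)=L(x)-L(x^\star)$. Each iteration lowers the cost by at least $\|x^{i+1}-x^i\|_R^2$.

Let a round lower the cost by $\Gamma$ and end at $x$. For each $k$, let $x'$ be the output of the last local problem of the round that involves node $k$. Then $x'_k=x_k$, and $x'$ satisfies (3) at $k$. So $L$ has a subgradient at $x$ whose $k$-th entry is $2[R(x-x')]_k$. Its magnitude is at most $2\|x-x'\|_R\le2\sqrt{K\Gamma}$. Strong convexity gives $E(x)\le K^2\Gamma/\mu$. Every round therefore divides $E$ by at least $1+\mu/K^2$.

We finish with an elimination argument in the manner of [17]. For an iterate $x$ with support $S$, put $\psi=\max_{k\notin S}|x_k^\star|$, with $\psi=0$ if $S=\mathcal K$. Let $x_S^\star$ be $x^\star$ with the entries outside $S$ set to zero. Since $x=x(S)$, condition (3) at $x^\star$ yields

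$$\mu\psi^2\le E(x)\le E(x^\star_S)=\|x^\star-x^\star_S\|_R^2\le K^2\psi^2 .$$

If $\psi>0$, it is thus strictly smaller after $O(K^2\mu^{-1}\log(K/\mu))$ further rounds. It has at most $K$ positive values, and $\psi=0$ implies $x=x^\star$. ∎

### B. Proof of Lemma 1

There are finitely many sets $U$. It suffices to prove the claims for a fixed $U$, for all small $\eta$, and then for all small $\delta$.

**Step 1: reduction at $\delta=0$.** Let $\Phi_0$ be (6) with $\delta=0$. Minimizing over $u_j$ replaces the $j$-th interference term by $w_j\rho_jp_j^2/(2\varepsilon)$. By (G1) and (G2), $\rho_j=0$ if key $j$ is complete, and $1/(1+\alpha)<\rho_j\le1$ otherwise. Minimizing within a bit class replaces its penalty by $w_ja_j|z_j^s|$. A convex problem remains, in those variables $z_j^s$ whose class meets $U$.

Put $\kappa_j=\rho_jp_j/\varepsilon$ and $\kappa_0=0$. The derivative of the smooth part with respect to $z_j^s$ is $w_jg_j^s$, where

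$$\begin{aligned}g_j^s&=r_j^s+\kappa_j-2\eta\,(r_{j-1}^+-r_{j-1}^-)&&(j\ge1),\\g_0^s&=r_0^s+(1+\alpha)\sum_{l=1}^n\eta^{\,n+1-l}\kappa_l .\end{aligned}\tag{12}$$

**Step 2: the minimizer at $\delta=0$.** Call level $j$ *waiting* if it is present and $b_j=b_0=0$. Its key is then incomplete. We look for a minimizer with

- $z_j^{s_j}=\xi_j$ if $b_j=1$;
- $z_j^{s_j}=\varepsilon\xi_j$ if level $j$ is waiting;
- all other $z_j^s$ equal to zero.

For such a point, $\kappa_j=0$ if key $j$ is complete, $\kappa_j=\rho_j\xi_j$ if level $j$ is waiting, and $\kappa_j=\rho_j(1+\alpha)\beta_0$ otherwise. The expressions (12) are therefore affine in $\xi$, with coefficients polynomial in $\eta$.

Impose $g_j^{s_j}=-a_j$ for each unknown $\xi_j$. At $\eta=0$, these equations read

$$\xi_j=s_j(2\beta_{j+1}-1)\quad(b_j=1),\qquad\rho_j\xi_j=s_j(2\beta_{j+1}-1)\quad(j\text{ waiting}).$$

This system is triangular and nonsingular. Its solution is $\xi_j=1$ in the first case and $\xi_j=1/\rho_j$ in the second. For small $\eta$, the system thus has a positive solution. As $\eta\to0$, we have $\beta_j\to b_j$, and each $\kappa_j$ tends to a value in $[0,1+\alpha]$.

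It remains to check the variables that we set to zero although their class meets $U$. They are of two kinds.

- For $s=-s_j$, we have $j<n$ and $a_j=2$. The limit of $g_j^s$ is $-1+\lim\kappa_j\in[-1,\alpha]$.
- For $s=s_j$, we have $b_0=1$, and key $j$ is incomplete. The limit of $g_j^s$ is $\rho_j(1+\alpha)-1-a_j\in(-a_j,0]$.

In both cases,

$$|g_j^s|<a_j\tag{13}$$

for small $\eta$. The point is therefore optimal. Let $\bar x$ be a corresponding minimizer of $\Phi_0$ on $U$.

As $\eta\to0$, we have $2\Phi_0(0)\to(1+\alpha)^2$. If $b_n=0$, the single term $(r_n^+)^2$ at $\bar x$ has the same limit. If $U=\mathcal K$, all keys are complete and all $b_j=1$, so $2\Phi_0(\bar x)\to\alpha^2+2\alpha<\theta$. Both cost inequalities of the lemma thus hold strictly at $\delta=0$, for small $\eta$. Fix such an $\eta$.

**Step 3: small $\delta>0$.** Let $x^\delta$ minimize $\Phi$ on $U$, and write the quadratic part of $\Phi_0$ as $\frac12\|A_0x-t_0\|^2$. Optimality of $\bar x$ and of $x^\delta$ gives

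$$\tfrac12\|A_0(x^\delta-\bar x)\|^2\le\Phi_0(x^\delta)-\Phi_0(\bar x)\le\Phi(\bar x)-\Phi_0(\bar x)=O(\delta).$$

Hence all residuals, and the gradient of this quadratic part, converge to their values at $\bar x$. The residuals determine the $z_j^s$ from level $n$ downwards, and then the $p_j$ and the vectors $G_ju_j$. These quantities converge too, and the cost inequalities persist.

A class with $z_j^s>0$ at $\bar x$ meets $\operatorname{supp}x^\delta$. Now take a node $k\in U$ in a class satisfying (13). If $x^\delta_k$ were nonzero, the $k$-th derivative of the quadratic part of $\Phi_0$ would have magnitude $w_ja_j+\delta|x_k^\delta|$. This contradicts (13) for small $\delta$. So $x_k^\delta=0$, with the required strict inequality. This proves (R1) and (R2).

Suppose that $b_0=0$ and that level $j$ is not present. Then all bit nodes of levels 0 and $j$ vanish in $x^\delta$, so $p_j=0$ exactly. The unique best choice is $u_j=0$, where the smooth part of the cost has zero gradient with respect to $u_j$. Idle nodes likewise have zero coefficient and zero derivative.

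In all other cases, $p_j>0$ at $\bar x$. If key $j$ is incomplete, its available columns are independent. Their coefficients then converge to $p_j$ times the coefficients of the fit in (G2), all of which are nonzero. If key $j$ is complete, then $G_ju_j\to p_je_1$. By (G2), this limit has positive distance from the span of any $h_j-1$ columns, so at least $h_j$ coefficients are nonzero. This proves (R3). ∎

### C. Proof of Proposition 5

Give each node a second sensor that observes independent zero-mean noise of variance $v$. With $x'$ denoting the new coefficients, the cost becomes

$$L(x)+v\|x'\|^2+\lambda\|x'\|_1 .$$

Its minimum and its value at zero are unchanged. An updating node sets its second coefficient to zero, and later rescalings keep it zero.

Before its first update, node $k$ has $x'_k=c_kx_k$, where $c_k$ is the ratio of its two initial coefficients. Choose $c_0>0$ such that $\min_k|c_k|\ge c_0$ with probability at least $1-\pi$, and assume this event.

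At any iteration, let $U$ consist of the updating node and the active nodes that have already updated. Let $F$ be the set of the other active nodes. The local problem minimizes

$$L(x)+\sum_{k\in F}\big(vc_k^2x_k^2+\lambda|c_kx_k|\big)$$

over the filters supported in $U\cup F$. Its optimal value is at most $L(x(U))$. As $v\to\infty$, its minimizers are therefore bounded, their entries on $F$ tend to zero, and every limit point equals $x(U)$. The convergence is uniform over $|c_k|\ge c_0$.

Each rule of Lemma 1 asserts either that certain coefficients are nonzero, or that they vanish with $|\partial_kf|<\lambda$. Both kinds of assertion persist for the nodes of $U$ when $v$ is large, as does the strict lower bound on $f$. There are finitely many pairs $(U,F)$ and finitely many labelings, so one value of $v$ serves for all of them.

The set of active nodes that have already updated thus starts empty and obeys (R1)–(R3). Lemma 2 and the proofs of Propositions 2 and 3 apply to it unchanged. ∎

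## References

[1] C. Hovine and A. Bertrand, "A distributed adaptive algorithm for non-smooth spatial filtering problems in wireless sensor networks," arXiv:2403.08658, 2024.

[2] C. A. Musluoglu and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part I: Algorithm derivation," *IEEE Trans. Signal Process.*, 2023.

[3] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part II: Convergence properties," *IEEE Trans. Signal Process.*, 2023.

[4] C. Hovine and A. Bertrand, "Distributed adaptive spatial filtering with inexact local solvers," arXiv:2405.03277, 2024.

[5] D. Avis and O. Friedmann, "An exponential lower bound for Cunningham's rule," *Math. Program.*, vol. 161, 2017.

[6] J. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," arXiv:1710.02608, 2017.

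[7] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

[8] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[9] O. Friedmann, T. D. Hansen, and U. Zwick, "Subexponential lower bounds for randomized pivoting rules for the simplex algorithm," in *Proc. STOC*, 2011, pp. 283–292.

[10] T. D. Hansen and U. Zwick, "Random-Edge is slower than Random-Facet on abstract cubes," in *Proc. ICALP*, 2016.

[11] Y. Disser, G. Loho, M. Maat, and N. Mosis, "Lower bounds for ranking-based pivot rules," arXiv:2512.16684, 2025.

[12] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, "An unconditional lower bound for the active-set method in almost-linear programming," arXiv:2507.16648.

[13] "Finding the sink of an acyclic unique sink orientation takes superpolynomial time," arXiv:2612.37748, 2026.

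[14] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, vol. 3, 1982.

[15] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Math. Oper. Res.*, vol. 36, 2011.
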